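# When Mixing Samples Beats Selecting Them in Compressed Frequency Estimation: Odd Ranks and a Harmonic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex tone with unknown gain is observed in white noise through $m$ fixed linear combinations of $L$ samples, and a design is scored by its Fisher information at the worst frequency. The exact optimizers known so far all select samples. We ask when it is better to combine them. For even $m$ it is known that it never is. For odd $3\le m<L$, put $N=L-m$ and let $H_N$ be the harmonic number. We prove that selection is optimal if $m/N\ge H_N+C/H_N$ and suboptimal if $m/N\le H_N-C/H_N$, where $C$ is an absolute constant. The change thus occurs when about $L/\log L$ dimensions are discarded. If $L\ge5m$ or $L\ge\max\{2m,m+30\}$, we solve the odd-rank problem exactly over all complex row spaces. The value is given by an explicit optimization in two real variables. The optimizer is unique up to modulation, and each output combines at most two samples. In this range it identifies frequency globally for $m\ge5$ and is aliased for $m=3$. The upper bounds come from a winding argument that improves on the convex relaxation.

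**Index Terms.** Frequency estimation, data compression, sample selection, Fisher information, global identifiability, experiment design.

## I. Introduction

A receiver with $m$ outputs can keep $m$ of its $L$ samples, or it can form $m$ linear combinations of them. Combining is clearly useful when the frequency is approximately known. When one design must serve every frequency, the comparison is less obvious. Selection gives the same information everywhere, whereas combining creates interference, and a worst-frequency criterion penalizes the resulting ripple.

The information after linear compression depends only on the row space [3]. Two outputs per tone preserve it when they are tuned to the true frequencies [6], and combining matrices have been designed by Cramér–Rao criteria [5]. Among selections, two clusters at the ends of the aperture are best; see, for example, [4].

The closest work is that of Rasooli [1], who introduced the worst-frequency problem over all complex row spaces. He solved it for every even rank and for co-rank one, and in each case the optimizers are selections. He left open the remaining odd ranks, and whether a globally identifying design attains their optimum. His solved cases raise a further question, which we have not seen asked: for which $(L,m)$ is selection optimal?

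We make four contributions, all for odd $3\le m<L$.

1. We prove a winding bound for rank-$m$ designs. It goes below the trace ceiling, which the convex relaxation attains.
2. We determine the optimal value and all optimizers when $L\ge5m$ or $L\ge\max\{2m,m+30\}$. For $L\ge60$ this includes every odd $3\le m\le L/2$. None of these optimizers is a selection.
3. We decide global identification in the same range. For every $L\ge15$, four is the smallest rank at which an information-optimal design identifies frequency.
4. We locate the boundary between mixing and selection at $m/N=H_N+O(1/H_N)$, where $N=L-m$. This extends the co-rank-one theorem of [1] to co-ranks up to $(1-o(1))L/\log L$, and shows that it fails beyond $(1+o(1))L/\log L$.

All four results come from one imbalance. An odd selection has a spare sample on one side, and the unknown gain absorbs the resulting offset. Splitting that output between the two sides removes the offset but creates ripple. The other outputs can cancel the ripple, at a cost inversely proportional to a harmonic sum.

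**Table I. Antecedents and what is added here**

| Line of work | Known | Added here |
|---|---|---|
| Sample selection [4] | Edge clusters are the best subsets. | Comparison with all row spaces at odd rank. |
| Worst-frequency design [1] | Even ranks and co-rank one; equality of constrained and unconstrained suprema for $m\ge3$. | Exact odd-rank optima and attainment in the range above; the selection threshold. |
| Trace inequalities [7], [8] | Ky Fan and Hersch–Zwahlen bounds. | Paths of test matrices that give sharp bounds for this problem. |
| One-dimensional band theory [9], [10] | The topological charge pump; the logarithmic Peierls response. | Analogous mechanisms, proved directly for a finite aperture. |

## II. Experiment and Selection Benchmark

We use the single-tone model [2] in the formulation of [1]. Index the samples by $x\in\{-\mu,-\mu+1,\ldots,\mu\}$, where $\mu=(L-1)/2$. Put $a(\omega)=(e^{ix\omega})_x$ and $D=\operatorname{diag}(x)$. The data are $\alpha a(\omega)$ plus circular white Gaussian noise of variance $\sigma^2$, with $\alpha\ne0$ unknown. The sketch acts after the noise and is represented by the rank-$m$ orthogonal projector $P$ onto its row space.

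Where $Pa(\omega)\ne0$, the efficient information for $\omega$ is $2|\alpha|^2/\sigma^2$ times
$$
J_P(\omega)=\min_{\lambda\in\mathbb C}\|P(D-\lambda)a(\omega)\|^2. \tag{1}
$$
With $S_L=L(L^2-1)/12$, the objective and its optimum are
$$
F(P)=\frac1{S_L}\inf_\omega J_P(\omega),\qquad \Gamma_{L,m}=\sup_{\operatorname{rank}P=m}F(P). \tag{2}
$$
A design is *globally identifying* (GI) if $Pa(\omega)$ never vanishes and $\omega\mapsto[Pa(\omega)]$ is injective modulo $2\pi$. It is *regular-GI* if this map is also an immersion, which means $J_P>0$. The *modulations* $P^\theta=e^{i\theta D}Pe^{-i\theta D}$ only translate frequency, so they preserve $F$ and both properties.

From now on,
$$
m=2k+1,\qquad 3\le m<L,\qquad N=L-m,\qquad \nu=N/2,
$$
so that $\mu=\nu+k$. Define the *trace ceiling* and the *optimal defect* by
$$
T=\nu^2+2\sum_{j=1}^k(\nu+j)^2,\qquad \delta_{L,m}=T-S_L\Gamma_{L,m}. \tag{3}
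$$
Thus $T$ is the sum of the $m$ largest eigenvalues of $D^2$. The defect of a particular design is $T-S_LF(P)$. A *selection* is a coordinate projector. Let $Q_\pm$ select $\{|x|>\nu\}\cup\{\pm\nu\}$.

**Proposition 1 (Best selections).** *The best rank-$m$ selections are $Q_+$ and $Q_-$, and*
$$
T-S_LF(Q_\pm)=\frac{N^2}{4m}. \tag{4}
$$

This is the usual edge-cluster argument. For a selection, $J_P=\sum(x-\bar x)^2$, where the sum and the mean $\bar x$ are over the selected indices. This expression is strictly convex in each index. An index with unselected positions on both sides can therefore be moved with profit. With $p$ samples at the left edge and the rest at the right, the value is $m(m^2-1)/12+p(m-p)NL/m$. It is largest for $p=k,k+1$, where it equals $T-\nu^2/m$.

## III. A Winding Bound Below the Trace Ceiling

A *test* is a matrix
$$
M=\mathbb E\big[(D-\lambda)a(\omega)a(\omega)^*(D-\lambda)^*\big], \tag{5}
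$$
where $(\omega,\lambda)$ is a bounded random pair. Tests form a convex set, which contains $(D-\ell)^2$ for every real $\ell$. Each test gives $S_LF(P)\le\operatorname{tr}(PM)$.

Maximizing over $P$ for a single test cannot improve on $T$, because
$$
\tfrac12\operatorname{tr}\big((Q_++Q_-)M\big)=T+m\,\mathbb E|\lambda|^2\ge T. \tag{6}
$$
We therefore let the test depend on the design. For a Hermitian matrix with eigenvalues $\Lambda_1\ge\cdots\ge\Lambda_L$, put
$$
\Psi(M)=\Lambda_1+\cdots+\Lambda_{m-1}+\Lambda_{m+1}.
$$

**Theorem 2 (Winding bound).** *Let $M_t$, $0\le t\le1$, be a continuous path of tests from $(D-\ell_0)^2$ to $(D+\ell_0)^2$, where $0<\ell_0\le1/2$. Suppose $\Psi(M_t)<T$ for all $t$. For every rank-$m$ projector $P$ there are $t$ and $\theta$ with the following two properties. First,*
$$
S_LF(P)\le\operatorname{tr}(P^\theta M_t)\le\Psi(M_t). \tag{7}
$$
*Second, if the last inequality is an equality and $\Lambda_m,\Lambda_{m+1}$ are simple eigenvalues of $M_t$, then $P^\theta$ is the spectral projector for $\Lambda_1,\ldots,\Lambda_{m-1},\Lambda_{m+1}$.*

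*Proof.* By (6) and Ky Fan's principle, $\Lambda_1+\cdots+\Lambda_m\ge T>\Psi(M_t)$. Hence $\Lambda_m>\Lambda_{m+1}$ along the path, and the leading $m$-dimensional eigenspace has a continuous orthonormal frame $U_t$. At the endpoints this eigenspace is the range of $Q_-$ and of $Q_+$, respectively.

Let $V$ be an orthonormal frame for the range of $P$, and consider the $2\pi$-periodic functions
$$
\chi_t(\theta)=\det\big(U_t^*e^{i\theta(D+\mu)}V\big).
$$
Both $\chi_0$ and $\chi_1$ are constant multiples of exponentials, and their frequencies differ by $N$. If $\chi$ had no zero, its winding number would not depend on $t$. So $\chi_t(\theta)=0$ for some $t,\theta$.

The range of $P^\theta$ then contains a unit vector $v$ with $U_t^*v=0$, and $v^*M_tv\le\Lambda_{m+1}$. Ky Fan's principle for the rank-$(m-1)$ projector $P^\theta-vv^*$ gives (7). Under the simplicity assumption, equality determines both $vv^*$ and $P^\theta-vv^*$. ∎

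The last step is a case of the Hersch–Zwahlen inequality [8]. The change of winding number is the mechanism of Thouless's charge pump [9].

## IV. Exact Two-Tap Design

Choose angles $\psi_1,\ldots,\psi_k\in(-\pi/4,\pi/4)$, with $\psi_j=0$ whenever $j\ge\nu$. The vectors
$$
u_0=\frac{e_\nu-e_{-\nu}}{\sqrt2},\qquad
u_{\pm j}=\cos\psi_j\,e_{\pm(j+\nu)}+\sin\psi_j\,e_{\pm(j-\nu)} \tag{8}
$$
have disjoint supports. Let $P_\psi$ project onto their span. Each output uses at most two samples, at distance $N$.

For real $\phi,s$, define
$$
c=\cos\phi,\qquad d=(\nu^2-s^2)\cos\phi-Ns\sin\phi, \tag{9}
$$
$$
G(\phi,s)=d-ms^2-2\sum_{j=1}^k\Big(\sqrt{N^2j^2+(d-cj^2)^2}-Nj\Big). \tag{10}
$$

**Theorem 3 (Odd-rank extremality).** *Let $m\ge3$ be odd, and suppose*
$$
L\ge5m\qquad\text{or}\qquad L\ge\max\{2m,\,m+30\}. \tag{11}
$$
*Then*
$$
\Gamma_{L,m}=\frac{T-\max_{\phi,s}G(\phi,s)}{S_L}. \tag{12}
$$
*Take any maximizer of $G$ and set*
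$$
\tan2\psi_j=\frac{d-cj^2}{Nj},\qquad 1\le j\le k. \tag{13}
$$
*The maximizing rank-$m$ projectors are exactly the modulations of $P_\psi$.*

*Proof mechanism.* Supplementary Lemmas 7–11 contain the proof. The defect of a two-tap design is the maximum of an explicit function over $(\phi,s)$, which encode the frequency and the gain profiler. This function has a saddle point with value $\max G$. Its worst frequencies define a test made of $2\times2$ blocks. The design takes the upper eigenvector in every block except the central one, where it takes the lower. Its trace against the test is therefore $\Psi$. We extend this test to a path on which $\Psi$ is smaller everywhere else, and apply Theorem 2.

**Corollary 4 (Fixed rank).** *For fixed odd $m\ge3$ and $L\to\infty$,*
$$
\delta_{L,m}=\kappa_mN+O_m(1/N),\qquad
\kappa_m=\max_{\Delta\ge0}\Big\{\Delta-2\sum_{j=1}^k\big(\sqrt{j^2+\Delta^2}-j\big)\Big\}. \tag{14}
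$$
*The ratio of the optimum to the best selection tends to $m^2/(m^2-1)$. In particular, $\kappa_3=2-\sqrt3$ and*
$$
S_L\Gamma_{L,3}=\tfrac34N^2+\sqrt3\,N+2+O(1/N),
$$
*whereas the best three samples give $\tfrac23N^2+2N+2$.*

Indeed, Lemma 9 gives $d>0$ and $|c|\le5/N$ at a maximizer. Dropping $ms^2$ and the terms $cj^2$ in (10) gives the upper bound in (14). The choice $s=0$, $c=4\Delta/N$ gives the lower bound. For $k=1$ the maximum is at $\Delta=1/\sqrt3$.

## V. Global Identification at the Optimum

By [1, Theorem 7], the supremum of $F$ over GI designs equals $\Gamma_{L,m}$ for every $m\ge3$. Knowing all the optimizers lets us decide whether it is attained.

**Theorem 5 (Attainment).** *Assume (11). If $m=3$, no maximizer is GI. If $m\ge5$ is odd, every maximizer is regular-GI.*

At rank three there is a frequency $\omega\in(0,\pi)$ at which all outputs in (8) are purely imaginary, so $\omega$ and $-\omega$ are aliased. A second pair of outputs excludes all aliases. Supplementary Lemma 12 proves both statements.

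The rank-two optimizer is aliased and the rank-four optimizer is regular-GI [1, Theorem 4 and Section VI]. Hence, for every $L\ge15$, the first rank with a GI optimizer is four.

## VI. The Selection Threshold

Write $H_N=\sum_{j=1}^N1/j$.

**Theorem 6 (Harmonic threshold).** *There is an absolute constant $C$ such that the following hold for all $L$ and all odd $3\le m<L$.*

*(i) If $m/N\ge H_N+C/H_N$, then $\delta_{L,m}=N^2/(4m)$, and $Q_+$ and $Q_-$ are the only maximizers.*

*(ii) If $m/N\le H_N-C/H_N$, then no selection is optimal.*

*(iii) If $m\ge N$, then $\delta_{L,m}>0$ and*
$$
\left|\frac{N}{4\delta_{L,m}}-\max\Big\{\frac mN,\,H_N\Big\}\right|\le C.
$$

Since $L/N=1+m/N$, the transition occurs at $N\sim L/\log L$.

*Proof mechanism.* Selection loses $N^2/(4m)$ to imbalance. A balanced design must instead cancel the ripple of $u_0$. Rotating the $j$th pair of outputs costs about $Nj\sin^22\psi_j$, so the best allocation is roughly proportional to $1/j$ and costs about $N/(4H_N)$. The same harmonic sum drives the Peierls instability [10]. Supplementary Lemma 13 uses Theorem 2 to bound every row space in terms of these two costs. Lemma 14 improves on selection below the threshold.

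**Table II. Optimal designs by regime**

| Regime | Optimizers | Status |
|---|---|---|
| Even $m$ | Symmetric edge selection | Exact [1] |
| $m=3$, $L\ge15$ | Two-tap, aliased | Exact |
| Odd $m\ge5$ under (11) | Two-tap, regular-GI | Exact |
| Odd $m$, $1\le m/N\le H_N-C/H_N$ | Not selections | Defect $N/(4H_N+O(1))$ |
| Odd $m$, $m/N\ge H_N+C/H_N$ | $Q_+$ and $Q_-$ | Exact |

## VII. Discussion and Limits

The co-rank-one case of [1] is not typical of odd ranks. As $L\to\infty$, selection is optimal for a vanishing fraction of them. The gain from mixing is nevertheless modest. At fixed odd rank and large aperture it is at most a factor $9/8$, reached at $m=3$.

We have not computed $C$, and Theorem 6 does not decide the window $|m/N-H_N|<C/H_N$. For $m>L/2$ below the threshold we obtain the defect asymptotically, but not the optimizers. Condition (11) is sufficient and is not claimed to be necessary. All results concern Fisher information and noiseless identifiability, with the noise added before the sketch.

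## VIII. Conclusion

Whether samples should be combined depends on the parity of the rank and on the number of discarded dimensions. At odd rank, selection is optimal until about $L/\log L$ dimensions are discarded. Under (11), the optimum is a two-tap design, unique up to modulation, which identifies frequency for odd $m\ge5$ but not for $m=3$.

---

# Supplementary Material

Notation and numbering continue from the main text. Decimal constants are rounded in the direction required by each inequality.

*Imported results.* Ky Fan's principle [7] states that a rank-$r$ orthogonal projector satisfies $\operatorname{tr}(PM)\le\Lambda_1+\cdots+\Lambda_r$ for Hermitian $M$. If $\Lambda_r>\Lambda_{r+1}$, equality holds only for the leading spectral projector. We also use Cauchy interlacing, and the fact that $M\succeq M'$ implies $\Lambda_j(M)\ge\Lambda_j(M')$ for all $j$.

## SI. Two-Tap Designs

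Put $\xi_j=\sin2\psi_j$ for $1\le j\le k$, and define
$$
X_0=2\sum_j\xi_j-1,\qquad X_2=2\sum_jj^2\xi_j,\qquad q=X_0/m,
$$
$$
E=2N\sum_jj\Big(1-\sqrt{1-\xi_j^2}\Big).
$$
Note that $|q|<1$ and $E\ge N\sum_jj\xi_j^2$.

**Lemma 7 (Two-tap defect).** *The defect of $P_\psi$ is $\max_{\phi,s}\mathcal L(\xi;\phi,s)$, where*
$$
\mathcal L=E-ms^2-dX_0+cX_2. \tag{15}
$$
*For fixed $\phi$, this is a strictly concave quadratic in $s$. Its maximum is attained at $s=\nu q\sin\phi/(1-cq)$ and equals*
$$
\begin{aligned}
\widehat{\mathcal L}(c)&=E+c(X_2-\nu^2X_0)+\frac{\nu^2X_0^2(1-c^2)}{m-cX_0}\\
&=E+cX_2+m\nu^2\Big(1-\frac{1-q^2}{1-cq}\Big).
\end{aligned} \tag{16}
$$
*The function $\widehat{\mathcal L}$ is concave on $[-1,1]$.*

*Proof.* Write $\lambda=\ell+is$ and $e^{iN\omega}=-e^{-i\phi}$. Then
$$
\operatorname{Re}\big[(j+\nu-\lambda)(j-\nu-\bar\lambda)e^{iN\omega}\big]=d-c(j-\ell)^2. \tag{17}
$$
The cross term in $|u_j^*(D-\lambda)a|^2$ is (17) multiplied by $\xi_{|j|}$, or by $-1$ when $j=0$. Sum over $|j|\le k$. The terms linear in $\ell$ cancel by symmetry, leaving
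$$
\|P_\psi(D-\lambda)a\|^2=T-\mathcal L+(m-cX_0)\ell^2 .
$$
Since $m-cX_0>0$, the minimum has $\ell=0$. Substituting (9) into (15) and completing the square in $s$ gives (16). Concavity follows from its second line. ∎

**Lemma 8 (Comparison designs).** *There is a two-tap design with defect at most*

*(a) $0.29N$, if $N\ge12$;*

*(b) $0.13N$, if $N\ge30$ and $m\ge9$;*

*(c) $0.12N$, if $m\ge11$ and $N$ exceeds an absolute constant.*

*Moreover, (d) $\delta_{L,m}\le N/(4H_N-O(1))$ for all sufficiently large $N$, uniformly in $m\ge N$.*

*Proof.* Let $1\le r\le k$ and $2r+1\le N$. Put
$$
\eta=\big(2H_r-r(r+1)/\nu^2\big)^{-1}\in(0,1).
$$
Take $\xi_j=\eta/j$ for $j\le r$ and $\xi_j=0$ otherwise. Then $X_2=\nu^2X_0=\eta r(r+1)$ and $0<X_0<1$. By (16), the defect is at most
$$
2N\sum_{j=1}^r\Big(j-\sqrt{j^2-\eta^2}\Big)+\frac{\eta^2r^2(r+1)^2}{\nu^2(m-1)}. \tag{18}
$$

For (a), take $r=1$, so that $\eta\le18/35$. The two terms are at most $0.285N$ and $0.015$.

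For (b), take $r=4$, so that $\eta\le0.2453$. The terms are at most $0.127N$ and $0.014$.

For (c), take $r=5$. As $N\to\infty$ we have $\eta\to30/137$. The first term is eventually below $0.115N$, and the second is bounded.

For (d), take $r=\lfloor(N-1)/2\rfloor$. The inequality $2(1-\sqrt{1-z})\le z+z^2$ on $[0,1]$ bounds (18) by $N\eta^2(H_r+O(1))$. Finally, $1/\eta\ge2H_r-1$ and $H_r=H_N+O(1)$. ∎

## SII. The Exact Optimum and Its Aliases

Assume (11) throughout this section. In particular, $N\ge\max\{m,12\}$, so all $k$ angles are free.

We have $G\le2N+2-ms^2$, so $G$ attains a maximum $G_*$. Taking $s=0$ and small $c>0$ shows $G_*>0$. Fix a maximizer $(\phi,s)$ and put
$$
\Delta=d/N,\qquad \gamma=c/N,\qquad b(y)=\Delta-\gamma y^2,
$$
$$
b_j=b(j),\qquad g_j=\sqrt{j^2+b_j^2}.
$$
Since $G\le d$, we have $\Delta>0$. The angles (13) give $\xi_j=b_j/g_j$.

**Lemma 9 (Saddle point and size bounds).** *The design (13) has defect $G_*$. Moreover,*
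$$
N\sum_jj\xi_j^2\le G_*\le0.29N,\qquad |b_1|\le0.61,\qquad |\gamma|\le\frac5{N^2}\le0.035. \tag{19}
$$
*If $N\ge30$ and $m\ge9$, then $G_*\le0.13N$.*

*Proof.* Minimizing (15) separately in each $\xi_j$ gives $G=\min_\xi\mathcal L$, with minimizer $\xi_j=b_j/g_j$. Thus $G_*$ is at most the defect of any two-tap design, and Lemma 8 gives both upper bounds on $G_*$.

For our fixed $\xi$, the smooth function $\mathcal L(\xi;\cdot)-G$ is nonnegative and vanishes at $(\phi,s)$. Hence $(\phi,s)$ is stationary for $\mathcal L(\xi;\cdot)$. It follows that $s$ has the value given in Lemma 7 and that $\sin\phi\,\widehat{\mathcal L}'(c)=0$.

If $\sin\phi=0$, then $s=0$, $c=\pm1$, and $d=c\nu^2$. This gives $G_*\le\nu^2-2(\nu-1)^2<0$, a contradiction. So $\widehat{\mathcal L}'(c)=0$. By concavity, $(\phi,s)$ maximizes $\mathcal L(\xi;\cdot)$, and the defect is $G_*$.

The stationarity equation and the formula for $s$ give
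$$
X_2=m\nu^2q\,\frac{1-q^2}{(1-cq)^2},\qquad
d=\nu^2\,\frac{c(1+q^2)-2q}{(1-cq)^2}. \tag{20}
$$
Also,
$$
0.29N\ge G_*\ge\widehat{\mathcal L}(0)=E+m\nu^2q^2 .
$$
This proves the first part of (19). It also gives $2(1-1/g_1)\le0.29$, hence $|b_1|\le0.61$, and $q^2\le1.16/(mN)$, hence $|q|\le0.18$.

By Cauchy–Schwarz, $|X_2|\le\sqrt{0.29}\,k(k+1)\le0.135m^2$. The first equation in (20) now improves the bound on $q$:
$$
|q|\le\frac{0.54m}{N^2}\cdot\frac{1+|q|}{1-|q|}\le\frac{0.78}N\le0.065 .
$$
Finally, $0<d=Nb_1+c\le0.7N$. The second equation in (20) gives
$$
|c|\le2|q|+1.065^2\,d/\nu^2\le5/N. \qquad∎
$$

**Lemma 10 (A strict margin).** *The quantity*
$$
\Xi=\frac mN+4\Delta+|\gamma|+\sum_{j=1}^k\frac{\Delta^2/j^2+3\gamma^2j^2-4b_j^2}{g_j} \tag{21}
$$
*satisfies $\Xi<2$.*

*Proof.* Since $\Delta/j=b_j/j+\gamma j$, we have $\Delta^2/j^2\le2b_j^2/j^2+2\gamma^2j^2$. Each summand with $j\ge2$ is therefore at most $5\gamma^2j$. Because $|\xi_1|\le\sqrt{0.29}<0.55$, the summand with $j=1$ is
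$$
\frac{-3b_1^2+2b_1\gamma+4\gamma^2}{g_1}\le-\frac{3b_1^2}{g_1}+1.1|\gamma|+5\gamma^2 .
$$
Put $p(\beta)=4\beta-3\beta^2/\sqrt{1+\beta^2}$. This function increases on $[0,\infty)$, since its derivative is $4-3z(2-z^2)>0$ with $z=\beta/\sqrt{1+\beta^2}$. Using $\Delta\le|b_1|+|\gamma|$ and (19), we obtain
$$
\Xi\le\frac mN+p(|b_1|)+\frac{31}{N^2}+\frac{16m^2}{N^4}.
$$

If $N\ge4m$, then $p(0.61)<1.49$ gives $\Xi\le0.25+1.49+32/144<2$.

Otherwise $N\ge30$ and $m\le N<4m$. Then $m\ge9$, and Lemma 9 gives $\sum_jj\xi_j^2\le0.13$. Suppose $|b_1|>0.3$. Since $|\gamma|\le1/180$, we would have $|b_2|>0.28$ and $|b_3|>0.25$. This would give
$$
\sum_{j=1}^3j\xi_j^2>0.082+0.038+0.020>0.13 .
$$
Hence $|b_1|\le0.3$. Since $p(0.3)<0.942$, we get $\Xi\le1+0.942+47/900<2$. ∎

**Lemma 11 (The extremal path).** *Theorem 3 holds.*

*Proof.* For $|\ell|\le1/2$ put $\tau=\sqrt{1-4\ell^2}$, and define a test $M_\ell$ as follows.

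- With probability $1-\tau$, take $\omega$ uniform and $\lambda=\ell$.
- With probability $\tau$, draw a fair sign $\varsigma$ and take $\lambda=\ell+i\varsigma s$. Take $\omega$ uniform among the $N$ solutions of $e^{iN\omega}=-e^{-i\varsigma\phi}$.

The path is continuous, and $M_{\pm1/2}=(D\mp1/2)^2$.

*Spectrum.* An entry of $M_\ell$ vanishes unless its indices are congruent modulo $N$. Since $L\le2N$, the matrix splits into blocks on $\{j+\nu,j-\nu\}$ for $|j|\le k$, and scalars at $|x|\le\nu-k-1$. Subtract $\nu^2+\tau s^2$ from the diagonal. By (17), block $j$ becomes
$$
y^2I+N\begin{pmatrix}y&\tau b(y)\\ \tau b(y)&-y\end{pmatrix},\qquad y=j-\ell .
$$
Its eigenvalues are the even functions
$$
\mathcal E_\pm(y)=y^2\pm N\,g(y),\qquad g(y)=\sqrt{y^2+\tau^2b(y)^2}.
$$
The values of $|y|$ that occur lie in $[|\ell|,\nu]$.

*Ordering.* For $|\ell|\le y\le3/2$, (19) gives $|b(y)|\le0.73$ and $0<g(y)\le1.7$. Hence
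$$
\frac{\partial g}{\partial(y^2)}=\frac{1-2\tau^2\gamma b(y)}{2g(y)}>\frac14>\frac1N .
$$
On this interval $\mathcal E_+$ is strictly increasing and $\mathcal E_-$ is strictly decreasing. Also $g(\ell)<0.9$, so $|\mathcal E_\pm(\ell)|<N$.

For $3/2\le y\le\nu$, we have $\mathcal E_+(y)>N$ and
$$
\mathcal E_-(y)\le y^2-Ny\le\tfrac94-\tfrac32N<-N.
$$
The shifted scalars are at most $(\nu-3/2)^2-\nu^2<-N$.

Thus the central block supplies $\Lambda_m$ and $\Lambda_{m+1}$, and both are simple at $\ell=0$. Summing the eigenvalues gives
$$
\Psi(M_\ell)=T+m\ell^2+\tau ms^2+N\sum_{j=1}^k\big[g(j+\ell)+g(j-\ell)-2j\big]-Ng(\ell). \tag{22}
$$

*Estimate along the path.* Apply Cauchy–Schwarz with weights $j\pm\ell$, and expand $b(y)^2/y=\Delta^2/y-2\Delta\gamma y+\gamma^2y^3$. This gives
$$
\begin{aligned}
\tfrac14\big[g(j+\ell)+g(j-\ell)\big]^2
&\le\frac j2\sum_\pm\frac{g(j\pm\ell)^2}{j\pm\ell}\\
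&=j^2+\tau^2\Big[b_j^2+\ell^2\Big(\frac{\Delta^2}{j^2-\ell^2}+3\gamma^2j^2\Big)\Big]\\
&\le g_j^2+\ell^2\big(\Delta^2/j^2+3\gamma^2j^2-4b_j^2\big).
\end{aligned}
$$
The last step uses $\tau^2=1-4\ell^2\le1-\ell^2/j^2$. By concavity of the square root, $g(j+\ell)+g(j-\ell)$ is at most $2g_j$ plus $\ell^2$ times the $j$th summand of (21).

For the central block, Cauchy–Schwarz against the unit vector $(2\ell,\tau)$ gives
$$
g(\ell)\ge2\ell^2+\tau^2b(\ell)\ge\Delta+\ell^2(2-4\Delta-|\gamma|).
$$
Substituting both estimates into (22), we obtain
$$
\Psi(M_\ell)\le T-G_*-N(2-\Xi)\ell^2<T. \tag{23}
$$

Theorem 2 and Lemma 10 now show that every design has defect at least $G_*$. By Lemma 9 this value is attained.

For an optimal $P$, (23) forces the test supplied by Theorem 2 to have $\ell=0$, with equality in (7). Some modulation of $P$ is then spanned by the lower eigenvector of the central block and the upper eigenvectors of the other blocks. Since $\Delta>0$, these are the vectors (8) with the angles (13). ∎

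**Lemma 12 (Aliases).** *Theorem 5 holds.*

*Proof.* It suffices to consider $P_\psi$. Its outputs $h_j=u_j^*a$ are $h_0=i\sqrt2\sin\nu\omega$ and, for $j\ge1$,
$$
h_j=e^{ij\omega}\big(\cos\psi_j\,e^{i\nu\omega}+\sin\psi_j\,e^{-i\nu\omega}\big),\qquad h_{-j}=\overline{h_j}.
$$
Since $|\sin\psi_j|<\cos\psi_j$, the outputs with $j\ne0$ never vanish. The projective response is immersive because $F(P_\psi)\ge F(Q_+)>0$.

Let $m=3$. The function $\operatorname{Re}h_1$ is positive at $0$ and negative at $\pi/(\nu+1)$. At a zero $\omega$ between these points, all three outputs are purely imaginary. Then $h(-\omega)=\overline{h(\omega)}=-h(\omega)$, which is an alias.

Let $m\ge5$, and suppose $[h(\omega)]=[h(\omega')]$. Put $\zeta=e^{iN\omega}$, $\zeta'=e^{iN\omega'}$, and $t_j=\tan\psi_j$. The ratio
$$
\frac{|h_0|^2}{|h_1|^2}=\frac{1-\operatorname{Re}\zeta}{1+\xi_1\operatorname{Re}\zeta}
$$
determines $\operatorname{Re}\zeta$, so $\zeta'\in\{\zeta,\bar\zeta\}$. If $\zeta'=\zeta$, the ratio $h_2/h_1$ gives $e^{i\omega'}=e^{i\omega}$.

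It remains to exclude $\zeta'=\bar\zeta\ne\zeta$. We have
$$
\frac{h_j}{h_0}=\sqrt2\cos\psi_j\;e^{ij\omega}\,\frac{\zeta+t_j}{\zeta-1},
$$
so equality of these ratios at $\omega$ and $\omega'$ gives
$$
e^{ij(\omega'-\omega)}=-\frac{\zeta+t_j}{1+t_j\zeta},\qquad j=1,2.
$$
Square the first equation and compare with the second. The result is $A(\zeta^3+1)+B(\zeta^2+\zeta)=0$, where
$$
A=t_2+t_1^2,\qquad B=1+t_1(2+2t_2+t_1t_2).
$$
Division by $\zeta(\zeta+1)$ gives $B=A(1-2\operatorname{Re}\zeta)$, so $|B|\le3|A|$.

On the other hand, $t_j=b_j/(j+g_j)$, $b_1>-|\gamma|$, and $b_2=b_1-3\gamma$. By (19), $-0.02\le t_1\le0.305$ and $|t_2|\le0.18$. Hence $B\ge0.95$ and $3|A|\le0.83$, a contradiction. ∎

## SIII. The Harmonic Threshold

We no longer assume (11). Implied constants are absolute and do not depend on $C$. Define
$$
f(y)=\frac{(1-y^2/\nu^2)^2}{y},\qquad
W=\sum_{j=1}^{N-1}f(j)=H_{N-1}-\frac{4(N-1)}{N^2}. \tag{24}
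$$
The evaluation follows from $f(y)=1/y-2y/\nu^2+y^3/\nu^4$. In particular, $H_N-O(1/N)\le W\le H_N$.

**Lemma 13 (Bound for all row spaces).** *Let $C$ be a sufficiently large absolute constant, and put $K=\max\{m/N,\;H_N+C/H_N\}$. Every rank-$m$ projector has defect at least $N/(4K)$. Equality is possible only for a selection.*

*Proof.* Put $\rho=1/(2K)$. Since $K\ge2\sqrt C$, we may assume that $\rho$ is below any fixed absolute constant. For $0\le t\le\pi$, set
$$
\ell=\rho\cos t,\qquad \Delta=\rho\sin t,\qquad c=\frac{N\Delta}{\nu^2-\ell^2}=O(\Delta/N).
$$
Let $M$ be the test with $\lambda=\ell$ and frequency density $(1-2c\cos N\omega)/(2\pi)$. Writing $y_x=x-\ell$, its nonzero entries are
$$
M_{xx}=y_x^2,\qquad M_{x,x\pm N}=-c\,y_xy_{x\pm N}.
$$
As $t$ varies, these tests join $(D-\rho)^2$ to $(D+\rho)^2$.

Call each pair $\{x,x+N\}$ of indices an *edge*, and call the $N-1$ indices $|x|\le\nu-1$ *roots*. The central edge $\{-\nu,\nu\}$ has off-diagonal entry $N\Delta$. Its $2\times2$ block therefore has eigenvalues $\nu^2+\ell^2\pm N\rho$.

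*Removing distant edges.* On each edge $\{x,x'\}$ with $\nu\le|x|<|x'|$, use
$$
2c|y_xy_{x'}v_xv_{x'}|\le4c^2y_x^2|v_x|^2+\tfrac14y_{x'}^2|v_{x'}|^2,\qquad v\in\mathbb C^L .
$$
Thus $M\succeq M'$, where $M'$ is obtained by deleting these edges, lowering the diagonal by $4c^2y_x^2$ at all $|x|\ge\nu$, and lowering it by a further $y_x^2/4$ at all $|x|\ge3\nu$. The matrix $M'$ is a direct sum of three kinds of blocks.

1. Scalars at $|x|\ge3\nu$. Each is at least $(3/4-4c^2)(3\nu-\rho)^2\ge(\nu+1/2)^2$.

2. The central block. Its eigenvalues are at least $\nu^2+\ell^2\pm N\rho-O(\Delta^2)$.

3. For each root $x$, a block containing $x$ and its at most two neighbors $x'$. The neighbors have diagonal entries at least $(\nu+1-\rho)^2-O(\Delta^2)\ge(\nu+1/2)^2$. By interlacing, all eigenvalues but the least are at least $(\nu+1/2)^2$. Completing the square in each $v_{x'}$ shows that the least is at least $y_x^2-R_x$, where
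$$
R_x=\sum_{x'}\frac{c^2y_x^2y_{x'}^2}{(1-4c^2)y_{x'}^2-y_x^2}.
$$

The edges in item 3 are $\{j-\nu,j+\nu\}$ with $1\le|j|\le\min\{k,N-1\}$. For such an edge, $y_xy_{x'}=(j-\ell)^2-\nu^2$. The denominator is $2N|j-\ell|-O(\Delta^2)$, which is positive.

*Ordering the bounds.* For small $\rho$, the $N-1$ root bounds are the smallest in this list. Indeed, when $N\ge2$ they are at most
$$
(\nu-1+\rho)^2\le\nu^2-(1-\rho)N/2.
$$
The two central bounds come next, since they are at most $(\nu+\rho)^2$.

Now $\operatorname{tr}M-\Psi(M)$ is the sum of the $N-1$ smallest eigenvalues and the $(N+1)$th smallest. It is therefore at least
$$
\sum_{\text{roots}}(y_x^2-R_x)+\nu^2+\ell^2+N\rho-O(\Delta^2).
$$
Subtracting this from the trace gives
$$
\Psi(M)\le T+m\ell^2-N\rho+\sum_{\text{roots}}R_x+O(\Delta^2). \tag{25}
$$

*Summing the corrections.* We have $c\nu^2=N\Delta(1+O(\rho^2))$ and
$$
\tfrac12\big[f(j+\ell)+f(j-\ell)\big]=f(j)+\ell^2\Big[\frac1{j(j^2-\ell^2)}+\frac{3j}{\nu^4}\Big].
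$$
Including any missing edges only increases the sum, so
$$
\sum_{\text{roots}}R_x\le N\Delta^2\big(1+O(\rho^2)\big)\big(W+O(\rho^2)\big).
$$
Use $W\le H_N$, $\rho\le1/(2H_N)$, and $1/N\le1/H_N$. The last two terms of (25) are then at most $N\Delta^2(H_N+C_0/H_N)$, with $C_0$ absolute. For $C>C_0$ we conclude that
$$
\Psi(M)\le T-N\rho+NK(\ell^2+\Delta^2)=T-\frac N{4K},
$$
with strict inequality when $\Delta>0$.

Theorem 2 proves the bound. In the case of equality, the test it supplies must be an endpoint $(D\mp\rho)^2$. This matrix is diagonal, and its spectrum is simple because $0<2\rho<1$. So $P^\theta$, and hence $P$, is a selection. ∎

**Lemma 14 (Improving on selection).** *For a sufficiently large absolute $C$, the condition $m/N\le H_N-C/H_N$ implies $\delta_{L,m}<N^2/(4m)$.*

*Proof.* The condition forces $H_N^2>C$, so we may assume that $N$ is large. If $m\le N/2$, then $N^2/(4m)\ge N/2$ and Lemma 8(a) applies. If $N/2<m<2N$, then $N^2/(4m)>N/8$ and Lemma 8(c) applies.

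It remains to treat $m>2N$, that is, $k\ge N$. Put $Q=Q_-$, $\ell=\nu/m$, and $Y=D+\ell$. Then $a^*QYa=0$. For $P$ near $Q$, evaluating (1) gives
$$
J_P=a^*YPYa-\frac{|a^*PYa|^2}{a^*Pa}. \tag{26}
$$

For maps $A,B:\operatorname{ran}Q\to\ker Q$, extended by zero, the projector onto the graph of $\varepsilon A+\varepsilon^2B$ is
$$
P_\varepsilon=Q+\varepsilon(A+A^*)+\varepsilon^2(B+B^*+AA^*-A^*A)+O_{A,B}(\varepsilon^3).
$$
Each edge $\{j-\nu,j+\nu\}$ with $|j|\le N-1$ joins a selected index to an unselected one. Let $A$ have the real entry $w_j$ on this edge, and no other entries. For $j\ne0$, take
$$
w_j=\frac{1-j^2/\nu^2}{2|j|},
$$
and determine $w_0$ by
$$
\sum_jw_j\big((j+\ell)^2-\nu^2\big)=0. \tag{27}
$$
Put $Z=\sum_jw_j$. By symmetry, (27) says $(\nu^2-\ell^2)Z=\sum_jj^2w_j=O(N^2)$. Since $\ell\le1/4$, it follows that
$$
Z=O(1),\qquad w_0=-W+\ell^2Z/\nu^2=-W+O(N^{-2}).
$$

By (27), the first-order term of $a^*YP_\varepsilon Ya$ vanishes at every frequency. At second order, the diagonal of $AA^*-A^*A$ contributes
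$$
2N\ell w_0^2-2N\sum_{j\ne0}|j+\ell|\,w_j^2=\frac{N^2}m\,w_0^2-NW .
$$
Its off-diagonal entries are real and join indices at distance $2N$, so they contribute a multiple of $\cos2N\omega$. We cancel this term with a single real entry of $B$, joining $-3\nu$ to $\nu$. This is possible because $-3\nu$ is a selected index when $k\ge N$, and $Y$ is nonzero at both indices.

Finally,
$$
a^*(A+A^*)Ya=Z(2\ell\cos N\omega+iN\sin N\omega),
$$
which has modulus at most $N|Z|$. For fixed $L$ and $m$, (26) therefore gives, uniformly in $\omega$ as $\varepsilon\to0$,
$$
J_{P_\varepsilon}\ge J_Q+\varepsilon^2\Big[\frac{N^2}m(w_0^2-Z^2)-NW\Big]-o(\varepsilon^2).
$$
The bracket is positive whenever
$$
\frac mN<\frac{w_0^2-Z^2}{W}=H_N+O(1/H_N).
$$
This holds for large $C$. Since $J_Q$ is constant, $F(P_\varepsilon)>F(Q)$ for small $\varepsilon>0$. ∎

*Proof of Theorem 6.* In (i), Lemma 13 has $K=m/N$, and Proposition 1 shows that its bound is attained exactly by $Q_\pm$. Part (ii) follows from Lemma 14 and Proposition 1.

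For (iii), Lemma 13 gives $\delta_{L,m}>0$ and
$$
\frac N{4\delta_{L,m}}\le\max\Big\{\frac mN,\,H_N\Big\}+C.
$$
In the other direction, Proposition 1 gives $N/(4\delta_{L,m})\ge m/N$. Lemma 8(d) gives $N/(4\delta_{L,m})\ge H_N-O(1)$ for large $N$, and this inequality is trivial for bounded $N$. Enlarging $C$ completes the proof. ∎
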